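# Exact Minimax Error of High-Dimensional Robust Regression in the Presence of Covariate-Dependent Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with Gaussian covariates in which each label is replaced, with probability $\epsilon<1/2$, by an outlier whose law may depend in any way on its covariate vector and on the teacher. The minimax error of this problem was known only up to constant factors, for small $\epsilon$ and large $n/d$. For bounded teachers we find its exact limit as $n/d\to\alpha$, for every $\alpha$ and every $\epsilon<1/2$. The limit is the largest Bayes-optimal error, given by a replica formula, among outlier laws that depend on finitely many projections of the covariates. For unbounded teachers the formula holds outside a countable set of $\alpha$, and the error is finite exactly when $\alpha(1-\epsilon)>1$. At large $\alpha$ the error is asymptotic to $\pi\epsilon^2/(4(1-\epsilon)^2\log\alpha)$, and outliers that see only the clean label already attain this constant. A key step is that a corrupted validation set can replace a clean one.

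## 1 Introduction

Vilucchio, Troiani, Erba and Krzakala [1] computed exact errors for robust regression when the sample size $n$ and the dimension $d$ are proportional. Their outliers are correlated with the signal. They found that robust empirical risk minimisation (ERM) then learns a wrong norm, which they repair with an oracle or with clean validation data. Their benchmark is the Bayes-optimal (BO) estimator, which knows the outlier law.

A robust method has neither that law nor clean data. We therefore ask for the smallest error that can be guaranteed against all outlier laws at once. An outlier law is an arbitrary function of $d$ variables, so it is not clear that this error has a limit, or that a replica formula can describe it. We prove the following.

- **An exact formula for the minimax error.** The error converges to the supremum of the BO errors of finite-index outlier channels.
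- **The breakdown threshold.** Without any bound on the teacher, bounded error is possible if and only if $\alpha(1-\epsilon)>1$.
- **Clean validation data are unnecessary.** Corrupted samples suffice to calibrate the norm of an estimator, and to select among exponentially many estimators.
- **A sharp constant at large sample complexity.** The error decays as $1/\log\alpha$ with an explicit constant. To leading order, label-dependent outliers, the class containing those of [1], are as harmful as arbitrary ones.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main theorem. Sections 5 and 6 treat validation and large $\alpha$. All proofs are in Appendix A.

## 2 Related works

Huber [2] solved the minimax problem for a location parameter. In the proportional regime, exact results describe given families of estimators [1, 3, 4]. Donoho and Montanari [5] found the minimax variance within the family of Huber losses, for outliers independent of the covariates.

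The closest work is by Diakonikolas, Gao, Kane, Pensia and Xie [6], who study our model. When $\epsilon+\sqrt{d/n}$ is below a small constant, they show that the minimax squared error has order $d/n+\epsilon^2/\log(e+n\epsilon^2/d)$. They also give evidence that this rate cannot be attained in polynomial time. We borrow two of their ideas: medians over samples with a large projection (Section 5), and a common envelope for many Gaussian laws (the lower bound of Section 6).

The replica formula for the BO error is due to Barbier et al. [7] for one index. Aubin et al. [8] proved it for several indices under a technical hypothesis, which they note later methods can avoid. We claim no novelty for this formula, but we prove the version we need, for rough channels with side information. One half of that proof follows the Aizenman–Sims–Starr scheme [9].

Our reduction to finitely many indices combines an entropy-increment argument in the style of [10], Lindeberg's method for free energies [11], and a form of Verdú's identity for mismatched estimation [12]. Related dimension reductions appear in agnostic learning [13].

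## 3 Data and Outlier Model

Fix $0<\epsilon<1/2$. We observe $n$ independent pairs

$$x\sim\mathcal N(0,\mathrm{Id}_d),\qquad y\mid x\sim(1-\epsilon)\,\mathcal N(x\cdot\theta,1)+\epsilon\,Q(\cdot\mid x),\tag{1}$$

with $n/d\to\alpha\in(0,\infty)$. The error of a possibly randomised estimator is $\|\hat\theta-\theta\|^2$. This is the estimation error of [1], in units of the inlier variance.

The kernel $Q$ is unknown and may change with $\theta$, $n$ and $d$. We consider two classes.

- In the class **cov**, $Q$ is arbitrary.
- In the class **lab**, $Q$ depends on $x$ only through the clean label $x\cdot\theta$.

For $\bullet\in\{\mathrm{cov},\mathrm{lab}\}$ and $0<R<\infty$, the minimax error is

$$\mathcal M_\bullet(n,d,R)=\inf_{\hat\theta}\ \sup_{\|\theta\|^2\le R,\ Q\in\bullet}\mathbb E\|\hat\theta-\theta\|^2 .$$

For unbounded teachers, let $\mathcal M_\infty(\alpha)$ be the infimum of those $r$ for which some sequence of estimators satisfies

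$$\sup_{\theta\in\mathbb R^d,\ Q\in\mathrm{cov}}\mathbb P(\|\hat\theta-\theta\|^2>r)\to0 .$$

Throughout, $G$ is a standard Gaussian variable or vector, independent of everything else. A *frame* is a matrix with orthonormal columns, and $X$ is the matrix with rows $x_i$.

## 4 Characterisation of the BO and minimax errors

**Bayes-optimal error.** Let $P$ be a channel with input $Z\sim\mathcal N(0,\mathrm{Id}_k)$, real output $Y$ and finite mutual information $I(Y;Z)$. For a matrix $0\preceq q\prec\mathrm{Id}_k$, write $Z$ as the sum of $\omega_q\sim\mathcal N(0,q)$ and an independent $\mathcal N(0,\mathrm{Id}-q)$ vector. Define

$$\mathcal I_P(q)=I(Y;\omega_q),\qquad \psi(q)=-\tfrac12\big[\operatorname{tr}q+\log\det(\mathrm{Id}-q)\big],\qquad \Phi=\alpha\,\mathcal I_P-\psi,$$

$$m(P,\alpha)=\min\{1-q_{11}:\ q\text{ maximises }\Phi\}.$$

Let $P_\tau(\cdot\mid z)=\mathbb E\,P(\cdot\mid\sqrt{1-\tau}\,z+\sqrt\tau\,G)$ be the smoothed channel.

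**Proposition 4.1.** *Let $V$ be a uniform $d\times k$ frame with first column $v$. Let $y_i\sim P(\cdot\mid V^\top x_i)$ and $S_t=\sqrt{td}\,v+G$. For every $\lambda>0$,*

$$\frac1\lambda\int_0^\lambda\mathbb E\big\|v-\mathbb E[v\mid X,y,S_t]\big\|^2dt\ \to\ m_\lambda(P,\alpha):=\frac2\lambda\Big\{\max_q\Phi(q)-\max_q\big[\Phi(q)-\tfrac\lambda2(1-q_{11})\big]\Big\}.$$

*Moreover $m_\lambda\le m$, and $m_\lambda\to m$ as $\lambda\to0$. Finally, $m(P,(1-\tau)\alpha)\le m(P_\tau,\alpha)$ for $0<\tau<1$.*

For the channel of [1], $m$ is the BO error denoted there by $1-q_{\rm b}$.

**Minimax error.** Call $P$ *admissible with parameters $(k,\rho)$* if $I(Y;Z)<\infty$ and, for some kernel $Q$,

$$P(\cdot\mid z)=(1-\epsilon)\,\mathcal N(\sqrt\rho\,z_1,1)+\epsilon\,Q(\cdot\mid z),\qquad z\in\mathbb R^k.\tag{2}$$

For $R\in(0,\infty]$, take suprema over admissible channels to define

$$\mathcal E_{\rm cov}(\alpha,R)=\sup_{k\ge1,\ \rho\le R,\ P}\rho\,m(P,\alpha),\qquad \mathcal E_{\rm lab}(\alpha,R)=\sup_{k=1,\ \rho\le R,\ P}\rho\,m(P,\alpha).$$

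**Theorem 4.2.** *Let $0<\epsilon<1/2$ and $n/d\to\alpha\in(0,\infty)$.*

*(a) For every $R<\infty$ and both classes,*

$$\mathcal M_\bullet(n,d,R)\longrightarrow\mathcal E_\bullet(\alpha,R).$$

*(b) $\mathcal M_\infty(\alpha)$ is finite if and only if $\alpha(1-\epsilon)>1$. For all $0<\alpha'<\alpha$,*

$$\mathcal E_{\rm cov}(\alpha,\infty)\le\mathcal M_\infty(\alpha)\le\mathcal E_{\rm cov}(\alpha',\infty).$$

*In particular $\mathcal M_\infty(\alpha)=\mathcal E_{\rm cov}(\alpha,\infty)$ for all but countably many $\alpha$.*

Thus an adversary loses nothing by fixing a dimension-free channel, announcing it together with $\|\theta\|$, and hiding only a random rotation.

The lower bound follows from Proposition 4.1. The upper bound has three steps.

1. An arbitrary outlier law can be replaced by a finite-index one without noticeably changing the free energy of a suitable Bayesian model.
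2. That free energy determines the error of the model's posterior mean under weak side information.
3. The channel and the side information can be guessed with probability $e^{-\eta d}$, for $\eta$ as small as we like. We make many guesses and choose among them by validation.

## 5 Calibration and validation without clean data

**Proposition 5.1.** *For all $B,\delta>0$ there are $T,c>0$, depending only on $(\epsilon,B,\delta)$, such that the following holds for $n_v$ samples from (1) with $\|\theta\|\le B$ and any $Q$.*

*(i) For a unit vector $v$, let $\hat t_v$ be the median of $y_i/(v\cdot x_i)$ over the samples with $|v\cdot x_i|\ge T$. Then $|\hat t_v-v\cdot\theta|\le\delta$ with probability at least $1-e^{-cn_v}$.*

*(ii) Among $N$ given candidates of norm at most $B$, one can select a candidate whose error exceeds the smallest by at most $\delta$, with probability at least $1-N^2e^{-cn_v}$.*

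Apply (i) with $v=\hat\theta/\|\hat\theta\|$, where $\hat\theta$ was trained on other data. Then $\hat t_vv$ has error within $\delta^2$ of the best rescaling of $\hat\theta$, and any diverging number of held-out samples suffices. In the model of [1], the angle between ERM and the teacher vanishes as $\alpha\to\infty$. For $\epsilon<1/2$, this linear-time calibration therefore makes ERM consistent without clean data.

## 6 Dependency of the minimax error on the sample complexity

**Theorem 6.1.** *For every $R\in(0,\infty]$, as $\alpha\to\infty$,*

$$\mathcal E_{\rm lab}(\alpha,R)\sim\mathcal E_{\rm cov}(\alpha,R)\sim\mathcal M_\infty(\alpha)\sim\frac{\pi}{4}\Big(\frac{\epsilon}{1-\epsilon}\Big)^2\frac1{\log\alpha}.$$

Here $\alpha\to\infty$ after $n,d\to\infty$. In this regime the theorem gives the constant in the rate of [6], and extends that rate to all $\epsilon<1/2$.

For a fixed outlier law, [1] obtains the much faster BO rate $1/\alpha$. The difference arises because the worst case changes with $\alpha$. Its teacher has squared norm of order $1/\log\alpha$, and its outliers hide the direction of that teacher even when the norm is known.

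## 7 Concluding remarks

Replica formulas are derived for known low-dimensional models. Theorem 4.2 shows that they also determine the best guarantee against unknown outlier laws of unbounded complexity.

Our minimax estimator takes exponential time. The lower bounds of [6] suggest that no polynomial-time estimator can replace it at large $\alpha$. The formula is variational, and we do not know whether a bounded number of indices suffices in it. We also leave open the exceptional values of $\alpha$ in part (b), and non-Gaussian designs.

## Appendix A. Mathematical details

"Whp" means with probability tending to one, uniformly over the class considered. We use two elementary facts.

*Coupling.* Let $\mathcal Y$ be finite, and let $a,a'\in\mathcal Y^n$ satisfy $\mathbb P(a_i\ne a_i')\le p\le1/2$ for all $i$. By Fano's inequality, for any variable $K$,

$$|H(a\mid K)-H(a'\mid K)|\le n f(p),\qquad f(p)=-p\log p-(1-p)\log(1-p)+p\log|\mathcal Y|.\tag{3}$$

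Call a channel into $\mathcal Y$ *regular* if it is bounded below and is $C^2$ with bounded derivatives. Regular channels are dense for the distance $\mathbb E\,\mathrm{TV}(P(\cdot\mid Z),P'(\cdot\mid Z))$. For a regular channel, moving each input by $o(1)$ in probability changes conditional entropies by $o(n)$.

*Change of measure.* By Cauchy–Schwarz, for $0\le\varphi\le1$,

$$\mathbb E\varphi(G)\ge e^{-\|\mu\|^2}\big(\mathbb E\varphi(\mu+G)\big)^2.\tag{4}$$

### A.1 Proposition 4.1: the BO error

First let $P$ be regular. We allow it to depend, with uniform bounds, on an observed Gaussian variable $g$ drawn independently for each sample. Conditioning on these variables is implicit.

Let $W$ be a standard Gaussian $d\times k$ matrix with rows $W_j$, and use the inputs $W^\top x_i/\sqrt d$. The function $\mathcal H(q)=H(Y\mid\omega_q)$ is uniformly continuous by (3). We show that

$$\tfrac1dH(y\mid X)\to\Psi^*:=\min_q\,[\alpha\mathcal H(q)+\psi(q)].\tag{5}$$

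One sample contributes at most $\log|\mathcal Y|$, so we may take $n=\lfloor\alpha d\rfloor$.

**Upper bound in (5).** Fix $q$, $\eta>0$, and $\delta$ with $1/\delta$ an integer. Draw $\Xi$ uniformly from $\{0\preceq\Xi\preceq\eta\,\mathrm{Id}\}$. For $b\in\{0,\delta,\dots,1\}$ and $0\preceq A\preceq(1+\eta-b)\mathrm{Id}$, let model $(b,A)$ have inputs

$$d^{-1/2}\sum_{j\le bd}X_{ij}W_j+\mu_i+\xi_i .$$

Here $\mu_i\sim\mathcal N(0,A+\Xi)$ is observed and $\xi_i\sim\mathcal N(0,(1+\eta-b)\mathrm{Id}-A)$ is hidden. Put

$$K(b,A)=\tfrac1dH(y\mid X,\mu),\qquad\sigma=\nabla_\mu\log p(y\mid X,\mu)\in\mathbb R^{n\times k},\qquad J(b,A)=\tfrac1d\mathbb E[\sigma^\top\sigma].$$

These quantities have three properties.

- The likelihood is a mixture of product channels. Its Fisher matrix in $\mu$ is therefore at most $L\,\mathrm{Id}_{nk}$ for a constant $L$, and $J$ is bounded.
- $J$ is non-decreasing in $A$, because the score at a smaller $A$ is a conditional expectation of the score at a larger one.
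- $\nabla_AK=-J/2$. This is Itô's formula for $\sum_yp\log p$, since $p(y\mid X,\mu)$ is a martingale as Gaussian increments move from $\xi$ to $\mu$.

Let $B=\{j:bd<j\le(b+\delta)d\}$. Revealing $W_B$ in model $(b+\delta,A)$ replaces $\mu$ by $\mu+X_BW_B/\sqrt d$. The result is model $(b,A+\delta\,\mathrm{Id})$ with $\Xi$ shifted by $W_B^\top W_B/d-\delta\,\mathrm{Id}$. This shift changes the law of $\Xi$ by $o(1)$ in total variation. Hence

$$K(b+\delta,A)=K(b,A+\delta\,\mathrm{Id})+\tfrac1dI(W_B;y\mid X,\mu)+o(1).$$

For a standard Gaussian parameter and a smooth likelihood with mean Fisher matrix $\mathcal J$, Efroimovich's inequality [14] bounds the mutual information by $\frac12\log\det(\mathrm{Id}+\mathcal J)$. Let $\mathcal J_j$ be the diagonal block belonging to $W_j$. Fischer's inequality and $\log\det C\le\operatorname{tr}C-k$ give

$$I(W_B;y\mid X,\mu)\le\sum_{j\in B}\tfrac12\log\det(\mathrm{Id}+\mathcal J_j)\le\sum_{j\in B}\Big[\psi(q)+\tfrac12\operatorname{tr}\big((\mathrm{Id}-q)\mathcal J_j\big)\Big].$$

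With $\sigma$ the score after revealing $W_B$, we have $\sum_j\mathcal J_j=\frac1d\mathbb E[\sigma^\top X_BX_B^\top\sigma]$. Let $\Pi$ project on the column span of $W_B$. Given $W_B$, the matrix $X_B(\mathrm{Id}-\Pi)$ is independent of $\sigma$, and contributes $(|B|-k)\mathbb E[\sigma^\top\sigma]/d$. By the Fisher bound, $X_B\Pi$ contributes at most $Lk\,\mathbb E\|X_B\Pi\|_F^2/d=O(1)$. So

$$\sum_j\mathcal J_j=\delta d\,J(b,A+\delta\,\mathrm{Id})+o(d).$$

The second and third properties give

$$K(b,A+\delta\,\mathrm{Id})\le K(b,A+\delta q)-\tfrac\delta2\operatorname{tr}\big((\mathrm{Id}-q)J(b,A)\big).$$

Combining these estimates,

$$K(b+\delta,A)\le K(b,A+\delta q)+\delta\psi(q)+\tfrac\delta2\operatorname{tr}\big[J(b,A+\delta\,\mathrm{Id})-J(b,A)\big]+o(1).$$

Take $A=(1-b-\delta)q+u\,\mathrm{Id}$ and average over $u\in[0,\eta]$. Since $J$ is bounded, the trace averages to $O(\delta/\eta)$. Summing over $b$,

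$$\mathbb E_uK(1,u\,\mathrm{Id})\le\mathbb E_uK(0,q+u\,\mathrm{Id})+\psi(q)+O(\delta/\eta)+o(1).$$

By (3), the two averages approach $H(y\mid X)/d$ and $(n/d)\mathcal H(q)$ as $\eta\to0$, uniformly in $d$. Let $d\to\infty$, then $\delta\to0$, then $\eta\to0$.

**Lower bound in (5).** Let $U_t$ be $tW$ plus a standard matrix Brownian motion, and let $\mathsf H(n,d,t)=H(y\mid X,U_t)$. Given $(X,y,U_t)$, let $M_{n,t}$ be the posterior mean of $W$, and $\Sigma_{n,t}$ that of $(W-M_{n,t})^\top(W-M_{n,t})/d$. Put $q_{n,t}=(\mathrm{Id}-\Sigma_{n,t})_+$. Since $W^\top W/d\to\mathrm{Id}$, we have $q_{n,t}=M_{n,t}^\top M_{n,t}/d+o(1)$ in $L^1$.

Fix $0<2\delta\le\eta\le1/2$, and set

$$d'=\lfloor(1-\delta)d\rfloor,\qquad n'=\lfloor\alpha d'\rfloor,\qquad 1+t'=(1-\delta)(1+t).$$

All estimates below are averaged over $t\in[\eta,2\eta]$.

*Stability.* Let

$$\Delta=\mathbb E\operatorname{tr}(\Sigma_{n',t'}-\Sigma_{n,t})=\tfrac1d\mathbb E\|M_{n,t}-M_{n',t'}\|_F^2 .$$

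The function $\mathbb E\operatorname{tr}\Sigma_{n',t}$ is monotone in $t$ and bounded by $k$, and $t-t'\le2\delta$. By the I-MMSE relation [15], $\frac d2\int_0^{2\eta}\mathbb E\operatorname{tr}(\Sigma_{n',t}-\Sigma_{n,t})\,dt$ is the information that the extra labels carry about $U_{2\eta}$. It is thus at most $(n-n')\log|\mathcal Y|$. Hence, up to $o(1)$,

$$\Delta=O(\delta/\eta),\qquad \mathbb E\|q_{n,t}-q_{n',t'}\|_F=O(\sqrt{\delta/\eta}).$$

*Removing samples.* The posterior covariance $\Gamma_t$ of all $dk$ entries satisfies the standard identity $\frac{d}{dt}\mathbb E\operatorname{tr}\Gamma_t=-\mathbb E\|\Gamma_t\|_F^2$. So $\mathbb E\|\Gamma_t\|_F^2=O(d/\eta)$.

Drop the indices $(n,t)$, and let $\tilde W^1,\tilde W^2$ be independent centred posterior samples. The conditional second moments of $\tilde W^{1\top}\tilde W^2$ and $M^\top\tilde W^1$ are at most $k\|\Gamma\|_F^2$ and $k\|\Gamma\|_F\|M\|_F^2$. The Gram matrix of $(M,\tilde W^1,\tilde W^2)/\sqrt d$ is therefore $\operatorname{diag}(q,\mathrm{Id}-q,\mathrm{Id}-q)+o(1)$ in probability.

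For a new $x$, compare the predictive probability of a label $a$ with

$$\mathbb E_GP\big(a\mid M^\top x/\sqrt d+(\mathrm{Id}-q)^{1/2}G\big).$$

Their mean squared difference is the posterior average of a bounded continuous function of $q$ and this Gram matrix. That function vanishes at the block-diagonal value. So the new label has conditional entropy $\mathbb E\mathcal H(q_{n,t})+o(1)$. By the chain rule, and since conditioning reduces entropy,

$$\mathsf H(n,d,t)-\mathsf H(n',d,t)\ge\alpha\delta d\,\mathbb E\mathcal H(q_{n,t})-o(d).\tag{6}$$

*Removing dimensions.* Use $n'$ samples, and let $B$ be the last $d-d'$ rows. Given $(U_{t'},W_B)$, the input equals

$$F^\top x+((1+t')d)^{-1/2}W'^\top x'.$$

Here $x'$ consists of the first $d'$ coordinates, $W'$ is a fresh Gaussian matrix, and $F$ is known, with $F^\top F\to\frac t{1+t}\mathrm{Id}$.

In the second term, resample and reveal the component of $x'$ along the columns of $F$ restricted to the first $d'$ rows. This moves the input by $o(1)$ and makes the two terms independent. Up to $o(d)$ in entropy, we obtain the model with input $((1+t)d')^{-1/2}W'^\top x'$ plus an independent observed $\mathcal N(0,\frac t{1+t}\mathrm{Id})$ offset.

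The same reduction takes $\mathsf H(n',d',t)$ to the same model. Therefore

$$\mathsf H(n',d,t)-\mathsf H(n',d',t)=I(y;W_B\mid X,U_{t'})-I(y;U_t\mid X,U_{t'})+o(d).$$

Bound the posterior entropy of each row by its cross-entropy with a Gaussian of the same mean and covariance $\Sigma_{n',t'}$. By exchangeability of the rows, the first information is then at least

$$-\tfrac{|B|}2\big[k\log(1+t')+\mathbb E\log\det\Sigma_{n',t'}\big].$$

By I-MMSE, the second is at most $\frac d2(t-t')(k-\mathbb E\operatorname{tr}\Sigma_{n,t})$. Since $\frac12(\operatorname{tr}\Sigma-k-\log\det\Sigma)\ge\psi((\mathrm{Id}-\Sigma)_+)$,

$$\mathsf H(n',d,t)-\mathsf H(n',d',t)\ge\delta d\,\big[\mathbb E\psi(q_{n',t'})-O(\eta+\Delta)\big]-o(d).\tag{7}$$

Let $\ell$ be the lower limit of the averaged $\mathsf H(n,d,t)/d$. Adding (6) and (7) and using stability gives

$$\ell\ge(1-\delta)\ell+\delta\,[\Psi^*-O(\eta)-o_{\delta\to0}(1)].$$

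Hence $\ell\ge\Psi^*-O(\eta)$. As $H(y\mid X)\ge\mathsf H(n,d,t)$, this proves (5).

**Side information.** Let $V$ be either a uniform frame or $W/\sqrt d$. By polar decomposition and (3), formula (5) holds for both. By I-MMSE,

$$\frac d2\int_0^\lambda\mathbb E\big\|v-\mathbb E[v\mid X,y,S_t]\big\|^2dt=I(V;S_\lambda)-H(y\mid X)+H(y\mid X,S_\lambda).\tag{8}$$

Put $u=S_\lambda/\|S_\lambda\|$. Then $V^\top u\to\sqrt{\lambda/(1+\lambda)}\,e_1$. By I-MMSE again, $I(V;S_\lambda)/d\to\frac12\log(1+\lambda)$.

Let $D=\operatorname{diag}((1+\lambda)^{-1/2},1,\dots,1)$. Rotation invariance around $u$ gives

$$V^\top x=\sqrt{\lambda/(1+\lambda)}\,g\,e_1+DV'^\top x+o(1).$$

Here $g=u\cdot x$ is observed and, given $S_\lambda$, $V'$ is a uniform frame of $u^\perp$. So (5) applies:

$$\tfrac1dH(y\mid X,S_\lambda)\to\min_{0\preceq p\prec\mathrm{Id}}\big[\alpha H(Y\mid\omega_q)+\psi(p)\big],\qquad\text{where }\ \mathrm{Id}-q=D(\mathrm{Id}-p)D.$$

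Direct calculation gives $\psi(p)=\psi(q)+\frac\lambda2(1-q_{11})-\frac12\log(1+\lambda)$. The minimum may be taken over all $q\succeq0$, because replacing the corresponding $p$ by $p_+$ can only lower both terms. Substituting in (8) gives the limit $m_\lambda$.

**Smoothing.** Take $V=W/\sqrt d$ at sample complexity $(1-\tau)\alpha$. Discard a fraction $\tau$ of the columns of $X$, and the same coordinates of $S_t$. This cannot decrease the error on any remaining coordinate. Identity (8) applies to the reduced model, whose entropies are, by (3), those of $P_\tau$ at sample complexity $\alpha$. Hence $m_\lambda(P,(1-\tau)\alpha)\le m_\lambda(P_\tau,\alpha)$.

**General channels.** Since $I(Y;Z)<\infty$, for any $\gamma>0$ some finite quantisation $[Y]$ has $I(Y;Z\mid[Y])\le\gamma$. Quantising changes $\mathcal I_P$ by at most $\gamma$. It changes $I(y;S_\lambda\mid X)$ by at most $I(y;X,V\mid[y])\le n\gamma$.

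Next approximate the quantised channel by regular ones, using (3). The limit formula passes to $P$, and $\mathcal I_P$ is continuous. The smoothing inequality passes too, because $\mathcal I_{P_\tau}(q)=\mathcal I_P((1-\tau)q)$.

Finally, $\Phi\to-\infty$ as $\det(\mathrm{Id}-q)\to0$, so the maxima exist. Inserting a maximiser of $\Phi$ in the perturbed maximum gives $m_\lambda\le m$. A perturbed maximiser $q^\lambda$ gives $m_\lambda\ge1-q^\lambda_{11}$, and its limit points as $\lambda\to0$ maximise $\Phi$. So $m_\lambda\to m$. ∎

### A.2 Proposition 5.1: corrupted validation

For an inlier, $y/(v\cdot x)-v\cdot\theta=\xi/(v\cdot x)$. Here $\xi$ is centred Gaussian, independent of $v\cdot x$, with variance at most $1+B^2$. Since $\epsilon<1/2$, we can choose $T$ with

$$(1-\epsilon)\,\mathbb P\big(\sqrt{1+B^2}\,|G|\le\delta T\big)\ge\tfrac34-\tfrac\epsilon2 .$$

Score a retained sample $+1$ if its ratio is within $\delta$ of $v\cdot\theta$, and $-1$ otherwise. Score the other samples $0$. The mean score is at least $(\frac12-\epsilon)\mathbb P(|G|\ge T)$. A positive total forces the median to be within $\delta$, so Hoeffding's inequality gives (i).

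For (ii), the difference of two errors is

$$D_{jl}=\|\theta_j\|^2-\|\theta_l\|^2-2(\theta_j-\theta_l)\cdot\theta .$$

By (i) with accuracy $\delta/(8B)$, all the $D_{jl}$ can be estimated within $\delta/2$ with the stated probability. Select $j$ minimising $\max_l\hat D_{jl}$. The best candidate has value at most $\delta/2$, so the selected one has $\max_lD_{jl}\le\delta$. ∎

### A.3 Claim: labels can be made finite

*For all $R,s,\gamma>0$ there are $M>0$ and an $M$-periodic map $\mathrm{bin}:\mathbb R\to\mathcal Y$, with $\mathcal Y$ finite, such that the following holds. Take any channel (2) with $\rho\le R$, possibly of infinite information, and let $\bar P$ be the channel with output $\mathrm{bin}(Y+\sqrt sG)$. Then $\sup_q|\mathcal I_{\bar P}-\mathcal I_{P'}|\le\gamma$ for some admissible $P'$ with parameters $(k,\rho/(1+s))$.*

*Proof.* Let $M/h$ be an integer and $\mathrm{bin}(y)=\lfloor y/h\rfloor\bmod(M/h)$. Write $\tilde Y=Y+\sqrt sG$ and $\zeta=Y-\sqrt\rho Z_1$. Let $U$ be independent and uniform on $[0,1]$.

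Set $Y'=\tilde Y$ for inliers and $Y'=\tilde Y-M\lfloor\zeta/M+U\rfloor$ for outliers. Let $P'$ have output $Y'/\sqrt{1+s}$. It has the form (2) with the stated parameters, and $a:=\mathrm{bin}(\tilde Y)=\mathrm{bin}(Y')$. It thus suffices to bound by $\gamma$ the quantity

$$I(Y';Z\mid a)=I(\tilde Y\bmod M;Z\mid a)+I(Y';Z\mid\tilde Y\bmod M).$$

For the first term, note that $\tilde Y\bmod M$ is determined by $a$ and the fractional part of $\tilde Y/h$. Given $a$, this fractional part has differential entropy at most $0$. Given $(Z,Y,\lfloor\tilde Y/h\rfloor)$, it has a truncated Gaussian density, whose logarithm is at most its oscillation $h(\sqrt s|G|+h)/s$. So the first term is at most $h(\sqrt s+h)/s$.

For the second term, $Y'$ is determined by $\tilde Y\bmod M$, $U$ and $N=\lfloor Y'/M+U\rfloor$. Since $U$ is independent of $(Z,\tilde Y)$, this term is at most $H(N)$.

We can write $N=\lfloor U'+w/M\rfloor$ with $U'$ uniform on $[0,1]$ and independent of $w$. Here $w=\tilde Y$ for inliers and $w=\sqrt\rho Z_1+\sqrt sG$ for outliers. Hence $\mathbb E|N|=\mathbb E|w|/M\le\sqrt{R+1+s}/M$, and $H(N)\to0$ uniformly as $M\to\infty$. Take $h$ small and $M$ large. ∎

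### A.4 Claim: a good estimate can be guessed

*Let $R<\infty$ and $\delta,\eta>0$. For each class there is a randomised estimator $\tilde\theta$ such that, whp over the data when $\|\theta\|^2\le R$,*

$$\mathbb P\big(\|\tilde\theta-\theta\|^2\le\mathcal E_\bullet(\alpha,R)+\delta\ \big|\ \text{data}\big)\ge e^{-\eta d}.$$

*Proof.* Write $\mathcal E=\mathcal E_\bullet(\alpha,R)\le R$. Choose constants in the following order.

1. Put $s=\delta/(4R)$, $\lambda=\eta/2$ and $\gamma=\lambda\delta/(120R\alpha)$. Take $M$ and $\mathrm{bin}$ from A.3.
2. Take $\kappa\le1/4$ and $c=\kappa/|\mathcal Y|$ with $2\kappa\log(1/c)\le\gamma$ and $2f(2\kappa)\le\gamma$.
3. Take a polynomial $\sum_{j\le\ell}p_ju^j$, with $\ell\ge1$, within $\gamma$ of $\log u$ on $[c,1]$. Take $\beta>0$ with $\sqrt\beta\sum_j|p_j|\le\gamma$.

None of these constants depends on the number of indices.

**The estimator.** For each $k$, fix a countable $2\kappa$-dense family of regular channels from $\mathbb R^k$ to $\mathcal Y$, all bounded below by $c$. Enumerate the triples $(k,\tilde P,\tilde\rho)$, with $\tilde P$ in this family and $\tilde\rho\in[0,R]$ rational.

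Replace the labels by $a_i=\mathrm{bin}(y_i+\sqrt sG_i)$. Draw one of the first $d$ triples uniformly, $t$ uniformly from $[0,\lambda]$, and $S\sim\mathcal N(0,\mathrm{Id}_d)$. Let $\hat v(t,S)$ be the mean of the first column $O_1$ under the measure on $d\times k$ frames proportional to

$$\prod_i\tilde P(a_i\mid O^\top x_i)\,e^{\sqrt{td}\,S\cdot O_1}\,dO.\tag{9}$$

Output $\sqrt{\tilde\rho}\,\hat v(t,S)$, or $0$ if $k>d$.

To obtain uniformity, it suffices to show that every sequence of instances $(\theta,Q)$ has a subsequence along which the claim holds. Write $\theta=\|\theta\|v$ with $\|v\|=1$.

**Step 1: finitely many directions matter.** Let $I_k$ be the supremum of $I(a;V^\top x)$ over $d\times k$ frames with first column $v$. It is non-decreasing in $k$ and at most $\log|\mathcal Y|$. So some $k=(\ell+1)^j$ with $j\le\beta^{-1}\log|\mathcal Y|$ satisfies $I_{(\ell+1)k}-I_k\le\beta$. Choose $V$ attaining $I_k$ within $\beta$. Then

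$$I(a;U^\top x\mid V^\top x)\le2\beta\quad\text{for every frame }U\perp V\text{ with at most }\ell k\text{ columns}.\tag{10}$$

In the class lab, (10) holds with $k=1$ and $V=v$, and we make that choice.

Let $\zeta=y-x\cdot\theta$ with $y\sim Q(\cdot\mid x)$. Pass to a subsequence along which $k$ is constant, $\|\theta\|^2\to\rho$, and $(V^\top x,\zeta\bmod M)$ converges in law on $\mathbb R^k\times\mathbb R/M\mathbb Z$. Disintegrating the limit defines a channel (2). Let $\bar P$ and $P'$ be the channels that A.3 associates with it.

Because of the added Gaussian noise, $(V^\top x,a)$ converges in law to the input–output pair of $\bar P$. Fix $\tilde P$ in our family within $2\kappa$ of $\bar P$.

**Step 2: the error is a difference of free energies.** Suppose for now that $S=S_t=\sqrt{td}\,v+G$. Let $L(t)$ be the $G$-average of the logarithm of the total mass of (9). For any dataset, Gaussian integration by parts gives $L'(t)=d-\frac d2\mathbb E_G\|\hat v-v\|^2$. Thus

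$$\mathcal R:=\frac1\lambda\int_0^\lambda\mathbb E_G\|\hat v(t,S_t)-v\|^2dt=2-\frac2{\lambda d}\big(L(\lambda)-L(0)\big).\tag{11}$$

Changing one sample changes $L(t)$ by at most $\log(1/c)$. By the Efron–Stein inequality, $\operatorname{Var}\mathcal R=O(1/d)$.

**Step 3: replacing the data.** Replace the samples one at a time by *matched* samples, for which $a\sim\tilde P(\cdot\mid V^\top x)$. The current sample enters $L(t)$ through

$$\log\int\tilde P(a\mid O^\top x)\,\nu(dO),$$

where the probability measure $\nu$ is independent of that sample. We bound the change in expectation uniformly in $\nu$.

First compare the true law with the law $a\sim\bar P(\cdot\mid V^\top x)$. Replacing the logarithm by the polynomial under both laws costs $2\gamma$. Each monomial is an average of products

$$\prod_{r\le j}\tilde P(a\mid O^{(r)\top}x),\qquad j\le\ell .$$

Such a product is a $[0,1]$-valued function of $(a,V^\top x,U^\top x)$, for a frame $U$ as in (10). By Pinsker's inequality, replacing $U^\top x$ by an independent Gaussian vector changes its mean by at most $\sqrt\beta$ under the true law. Under $\bar P$ it changes nothing. Summed over the monomials, this costs $\gamma$.

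Averaging over that Gaussian vector leaves a bounded function of $(a,V^\top x)$ with Lipschitz constant at most $\ell\operatorname{Lip}(\tilde P)$. Weak convergence is uniform over such functions, so its two means differ by $o(1)$.

Passing from $\bar P$ to $\tilde P$ costs at most $2\kappa\log(1/c)\le\gamma$. For large $d$, each replacement therefore costs at most $5\gamma$. By (11), all the replacements together change $\mathbb E\mathcal R$ by at most $20\alpha\gamma/\lambda+o(1)$.

**Step 4: the matched error.** For matched data, rotation invariance lets us take $V$ uniform. Then (9) is the true posterior, and Proposition 4.1 gives $\mathbb E\mathcal R\to m_\lambda(\tilde P,\alpha)$.

By (3) and A.3, $\sup_q|\mathcal I_{\tilde P}-\mathcal I_{P'}|\le2\gamma$. So $m_\lambda(\tilde P,\alpha)\le m(P',\alpha)+8\alpha\gamma/\lambda$. For the true data we conclude that, with probability tending to one,

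$$\rho\,\mathcal R\le\rho\,m(P',\alpha)+30R\alpha\gamma/\lambda\le(1+s)\mathcal E+\delta/4\le\mathcal E+\delta/2 .$$

**Step 5: guessing the side information.** On this event, Markov's inequality gives $\rho\|\hat v(t,S_t)-v\|^2\le\mathcal E+3\delta/4$ with probability at least $p=\delta/(4R+4\delta)$ over $(t,G)$. By (4), the same bound holds with probability at least $p^2e^{-\lambda d}$ when $S\sim\mathcal N(0,\mathrm{Id}_d)$.

Fix a rational $\tilde\rho$ close enough to $\rho$ that the output then has error at most $\mathcal E+\delta$ for large $d$. The triple $(k,\tilde P,\tilde\rho)$ is drawn with probability $1/d$. Averaging over the added label noise loses at most a factor $2$, with probability tending to one over the data. Finally, $p^2e^{-\lambda d}/(2d)\ge e^{-\eta d}$ for large $d$. ∎

### A.5 Theorem 4.2(a): bounded teachers

**Lower bound.** Take an admissible $P$ with $0<\rho\le R$. Draw a uniform frame $V$, set $\theta=\sqrt\rho\,v$, and use the outlier law $Q(\cdot\mid V^\top x)$. This instance is in cov, and in lab if $k=1$.

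Side information can only lower the Bayes error. So Proposition 4.1 gives $\liminf\mathcal M_\bullet\ge\rho\,m_\lambda(P,\alpha)$. Let $\lambda\to0$ and take the supremum over $P$.

**Upper bound.** Fix $\tau\in(0,1)$ and $\delta>0$, and hold out $\lceil\tau n\rceil$ samples. Take $c$ from Proposition 5.1 with $B=\sqrt R$, and take $\eta<c\tau\alpha/4$.

On the other samples, run the estimator of A.4 independently $\lceil e^{2\eta d}\rceil$ times. Project the outputs on the ball of radius $\sqrt R$. Whp one of them has error at most $\mathcal E_\bullet((1-\tau)\alpha,R)+\delta$. Proposition 5.1(ii) whp selects one that is at most $\delta$ worse. The loss is bounded by $4R$ and $\delta$ is arbitrary, so

$$\limsup\mathcal M_\bullet\le\mathcal E_\bullet((1-\tau)\alpha,R).$$

If $P$ is admissible with parameters $(k,\rho)$, then $P_\tau$, with its output divided by $\sqrt{1+\rho\tau}$, is admissible with parameters $(k,\rho(1-\tau)/(1+\rho\tau))$. The last statement of Proposition 4.1 therefore gives

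$$\mathcal E_\bullet((1-\tau)\alpha,R)\le\frac{1+R\tau}{1-\tau}\,\mathcal E_\bullet(\alpha,R).$$

Let $\tau\to0$. ∎

### A.6 Theorem 4.2(b): unbounded teachers

**Lower bound.** Projecting an estimator on a ball and applying part (a) gives $\mathcal M_\infty(\alpha)\ge\mathcal E_{\rm cov}(\alpha,R)$ for every finite $R$, hence for $R=\infty$.

Suppose $\alpha(1-\epsilon)\le1$. Take $k=1$ and additive noise with law $F=(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,L)$. Put $t=\rho(1-q)$. By convexity, the Fisher information of $F*\mathcal N(0,t)$ is at most $\frac{1-\epsilon}{1+t}+\frac1L$. De Bruijn's identity gives

$$2\frac{d\Phi}{dt}\ge\frac1t-\frac1{1+t}-\frac1\rho-\frac\alpha L .$$

For any $t_0$, this is positive on $(0,t_0]$ once $\rho$ and $L$ are large. Hence $\mathcal E_{\rm cov}(\alpha,\infty)=\infty$.

**A pilot estimator.** Suppose $\alpha(1-\epsilon)>1+3\kappa$ with $\kappa>0$. We construct $\theta_0$ with $\|\theta_0-\theta\|\le B$ whp, for a constant $B$. Set aside $\lceil\sqrt n\rceil$ samples.

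For each set $A$ of $\lceil(1+\kappa)d\rceil$ remaining samples, let $\theta_A$ be the least-squares fit. Put $C=2\sqrt{1+2/\kappa}$. Accept $A$ if at least $\kappa d$ remaining samples outside $A$ satisfy $|y-x\cdot\theta_A|\le C$.

If $A$ consists of the first inliers, then $\|\theta_A-\theta\|^2\to1/\kappa$ in probability. Whp there are $2\kappa d$ further inliers, each passing the test with probability at least $3/4$. So this set is accepted whp.

Let $p(u)=\mathbb P(|y-x\cdot u|\le C)$. The samples outside a fixed $A$ are independent of $\theta_A$. By a union bound, the probability that some accepted set has $p(\theta_A)<p_0$ is at most $4^np_0^{\kappa d}$. This vanishes for a small constant $p_0$.

The events defining $p(u)$ and $p(u')$ intersect with probability at most $2C/\|u-u'\|$. Put $N=\lceil2/p_0\rceil$. If $N$ points with $p\ge p_0$ were $2CN^2$-separated, Bonferroni's inequality would give $1\ge Np_0-\frac12>1$. So whp a maximal separated family of accepted fits has fewer than $N$ members. One of them lies within $B_0=2CN^2+\sqrt{2/\kappa}$ of $\theta$.

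Choose $C'$ so that $\mathbb P(|y-x\cdot u|\le C')\ge\frac34-\frac\epsilon2$ whenever $\|u-\theta\|\le B_0$. If $\|u-\theta\|\ge B$, this probability is at most $\epsilon+C'/B$, which is below $\frac12$ for large $B$. Let $\theta_0$ be the member that passes this test most often on the samples set aside. By the law of large numbers, $\|\theta_0-\theta\|\le B$ whp.

**Upper bound.** We may assume $\alpha'(1-\epsilon)>1$, since otherwise the bound is infinite. Train on $\lfloor\alpha'd\rfloor$ samples and compute $\theta_0$ from them. Fix $\delta,\eta>0$ and $R>2B^2/\eta$.

For a centre $w$, consider this procedure: apply A.4, with parameters $(2R,\delta,\eta/4)$, to the labels $y_i-x_i\cdot w$, and add $w$ to the output.

If $w=\theta+\sqrt{R/d}\,G$, then $w$ is independent of the data. The shifted data follow (1), with a teacher of squared norm at most $2R$ whp. So, whp over the data, the procedure has error at most $\mathcal E_{\rm cov}(\alpha',\infty)+\delta$ with conditional probability at least $\frac12e^{-\eta d/4}$.

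Now use the observable centre $w=\theta_0+\sqrt{R/d}\,G$. Conditionally on the data, (4) bounds the success probability below by

$$\tfrac14e^{-\eta d/2-B^2d/R}\ge e^{-\eta d}$$

for large $d$. Repeat $\lceil e^{2\eta d}\rceil$ times, and project on the ball of radius $B$ around $\theta_0$. Apply Proposition 5.1(ii) to the held-out labels $y_i-x_i\cdot\theta_0$. Its constant $c$ does not depend on $\eta$, so we may take $\eta<c(\alpha-\alpha')/4$.

This proves $\mathcal M_\infty(\alpha)\le\mathcal E_{\rm cov}(\alpha',\infty)$, and the pilot alone proves finiteness. The two bounds also show that $\mathcal E_{\rm cov}(\cdot,\infty)$ is monotone. It therefore has at most countably many jumps. ∎

### A.7 Theorem 6.1: large sample complexity

Put $T=\sqrt{2\log\alpha}$ and $b=\sqrt{\pi/2}\,\epsilon/(1-\epsilon)$, and let $\phi$ be the standard normal density. The claimed equivalent is $b^2/T^2$. By Theorem 4.2(b), it suffices to bound $\mathcal E_{\rm lab}$ below and $\mathcal E_{\rm cov}$ above.

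**Lower bound.** The function $p_0(y)=(1-\epsilon)\max_{|u|\le b}\phi(y-u)$ has integral $(1-\epsilon)(1+2b/\sqrt{2\pi})=1$. Take $k=1$ and $\rho=b^2/T^2$.

For $|z|\le T$, we have $p_0\ge(1-\epsilon)\phi(\cdot-\sqrt\rho z)$, so we can choose $Q(\cdot\mid z)$ with $P(\cdot\mid z)=p_0$. For $|z|>T$, take $Q(\cdot\mid z)=p_0$. Since $p_0\ge\phi/2$,

$$I(Y;Z)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid Z)\,\|\,p_0\big)\le\mathbb E\big[(\tfrac12\rho Z^2+\log2)\mathbf 1_{|Z|>T}\big]=O\Big(\frac1{\alpha T}\Big).$$

Any maximiser has $\Phi(q)\ge\Phi(0)=0$, so $q^2/4\le\psi(q)\le\alpha I(Y;Z)\to0$. Hence $\mathcal E_{\rm lab}\ge(1-o(1))\,b^2/T^2$.

**Upper bound.** For each $\alpha$, take any admissible channel and any maximiser $q$, and put $t=\rho(1-q_{11})$. Fix $s\in(0,1)$ and define

$$g=\frac{(Z-\omega_q)_1}{\sqrt{1-q_{11}}},\qquad U=\sqrt s\,g+\sqrt{1-s}\,G.$$

Observing $U$ together with $\omega_q$ corresponds to the overlap $q'=q+s\,ww^\top$, where $w=(\mathrm{Id}-q)e_1/\sqrt{1-q_{11}}$. We have $\operatorname{tr}q'\ge\operatorname{tr}q$ and $\det(\mathrm{Id}-q')=(1-s)\det(\mathrm{Id}-q)$. So $\Phi(q')\le\Phi(q)$ gives

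$$\alpha\,I(Y;U\mid\omega_q)\le-\tfrac12\log(1-s).$$

Let $r=(Y-\sqrt\rho\,(\omega_q)_1)/\sqrt{1+(1-s)t}$. Let $\nu$ be its law and $\nu_u$ its law given $U=u$. Since $U$ is independent of $\omega_q$,

$$\mathbb E\,\mathrm{KL}(\nu_U\|\nu)=I(r;U)\le I(Y;U\mid\omega_q)=O(1/\alpha).$$

The inliers ensure that

$$\nu_u\ge(1-\epsilon)\,\mathcal N(\beta u,1),\qquad\beta^2=\frac{st}{1+(1-s)t}.$$

Pass to a subsequence along which $\beta T\to B\in[0,\infty]$. Fix $-1<c_1<\dots<c_J<1$. The interval $[c_jT,c_jT+1]$ has Gaussian mass $\alpha^{-c_j^2+o(1)}\gg1/\alpha$. It therefore contains a point $u_j$ with $\mathrm{TV}(\nu_{u_j},\nu)\to0$.

The total mass of $\max_j\nu_{u_j}$ is at most $1+\sum_j\mathrm{TV}(\nu_{u_j},\nu)$. In the limit we obtain

$$(1-\epsilon)\Big[1+\sum_{j<J}\mathbb P\big(|G|\le\tfrac12B(c_{j+1}-c_j)\big)\Big]\le1 .$$

Since $\epsilon<1/2$, this excludes $B=\infty$. Refining the grid gives $(1-\epsilon)(1+2B/\sqrt{2\pi})\le1$, that is, $B\le b$. Hence $t\to0$ and $\limsup s\,t\,T^2\le b^2$. Let $s\to1$. ∎
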